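# A SHORT PROOF OF THE HUNTER–PASUPATHY RATE THEOREM FOR CONSTRAINED SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hunter and Pasupathy (2010) determined how fast the probability of false selection decays when finitely many systems, with independent light-tailed objective and constraint outputs, are sampled in fixed proportions. We prove their theorem in full from the inequalities of Markov and Hölder, with no large deviations principle and no change of measure. We then derive their conditions for an optimal allocation without the Karush-Kuhn-Tucker theorem. One of those conditions needs a correction when the feasibility of the best system limits the rate.

## 1 INTRODUCTION

In constrained simulation optimization on a finite set, the best feasible system must be chosen from simulated estimates of the objective and the constraint. Hunter and Pasupathy (2010, Theorem 1) identified the exponential rate at which the probability of a wrong choice decays, for independent light-tailed outputs and fixed sampling proportions. Their sampling laws all rest on this theorem, whose proof appears in Hunter and Pasupathy (2013). We give a simpler proof under assumptions implied by theirs. Table 1 compares it with the closest derivations known to us.

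Table 1: Derivations of false-selection rates, by the object analyzed and the main tool. LDP stands for large deviations principle.

| Source | Problem | Object analyzed | Main tool |
|---|---|---|---|
| Glynn and Juneja (2004) | Unconstrained | Pairs of sample means | Gärtner-Ellis theorem in $\mathbb R^2$ |
| Jaiswal, Honnappa, and Pasupathy (2018) | Unconstrained | Scalar differences | Gärtner-Ellis theorem in $\mathbb R$ |
| Hunter and Pasupathy (2010, 2013) | Constrained | Three parts of the estimated feasible set | Gärtner-Ellis theorem and the Glynn-Juneja rate |
| Pujowidianto et al. (2012), Pasupathy et al. (2014) | Constrained, dependence allowed | Vectors of sample means | Multivariate LDP |
| This paper | Constrained | Scalar differences | Markov's and Hölder's inequalities |

The shortest route offered by the earlier rows has three steps: a union bound, an LDP for the estimators, and a minimization of its rate function over each error event. Li and Wan (2026) give a recent account of the unconstrained case, based on Cramér's theorem. Most of the work on this route lies inside the LDP, whose standard proof tilts the distribution and then shows that the tilted distribution concentrates (Dembo and Zeitouni 1998, Section 2.3). We keep the union bound and replace the LDP by one inequality between three values of a moment generating function. The minimization becomes the solution of one monotone equation. The resulting proof quotes no limit theorem of probability and does not need the steepness assumption.

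The ingredients have precedents. The union bound and the pairwise rate are those of Glynn and Juneja (2004). Jaiswal, Honnappa, and Pasupathy (2018) work with differences of sample means, for independent replicates whose moment generating functions are finite everywhere. The conclusion of our Lemma 1 is a classical type of estimate (Chernoff 1952, Plachky and Steinebach 1975). Its proof is a Paley-Zygmund argument for exponential moments (see Zhang and Zhou 2020), made sharp by letting the Hölder exponent tend to one, as in Janson and Warnke (2016, Section 2.2). Our contribution is to combine these ideas into a short, complete proof of the constrained theorem.

### 1.1 Problem Statement

Each system $i=1,\dots,r$ produces objective replicates with mean $h_i$ and constraint replicates with mean $g_i$. It is feasible if $g_i\ge\gamma$, where $\gamma$ is given. As in Hunter and Pasupathy (2010), at least two systems are feasible, system 1 is the unique feasible system with the smallest objective value, and $g_1>\gamma$.

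An *allocation* is a vector $\alpha$ with positive entries that sum to one. Given a budget $n$, system $i$ receives a deterministic number $m_i$ of replicates, where $m_i/n\to\alpha_i$. These yield sample means $\hat H_i$ and $\hat G_i$. A false selection ($FS$) occurs if $\hat G_1<\gamma$, or if some $i\ne1$ has $\hat G_i\ge\gamma$ and $\hat H_i\le \hat H_1$. We seek the decay rate of $P\{FS\}$ and the allocations that maximize it.

### 1.2 Organization

Section 2 gives the assumptions, and Section 3 proves the rate theorem. Section 4, which is not needed for that proof, treats optimal allocation. Section 5 concludes.

## 2 PRELIMINARIES

We use the notation of Hunter and Pasupathy (2010) for the competitors of system 1:
$$\Gamma=\{i\neq1: g_i\ge\gamma\},\qquad \mathcal S_b=\{i: g_i<\gamma,\ h_i\le h_1\},\qquad \mathcal S_w=\{i: g_i<\gamma,\ h_i>h_1\}.$$
Note that $h_i>h_1$ for $i\in\Gamma$. A sequence of events $A_n$ *has rate* $c$ if $n^{-1}\log P(A_n)\to-c$.

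**Assumption 1.** *The $2r$ sequences of objective and constraint replicates are mutually independent.*

**Assumption 2.** *Let $H_{i1},H_{i2},\dots$ be the objective replicates of system $i$. The limit*
$$\Lambda_i^H(\theta)=\lim_{m\to\infty}\frac1m\log E\,e^{\theta(H_{i1}+\dots+H_{im})}$$
*exists in the extended reals for every $\theta$. The interior $\mathcal D_i^H$ of the set where it is finite contains $0$, and $\Lambda_i^H$ is differentiable and strictly convex on $\mathcal D_i^H$. The same holds for the constraint replicates, with $\Lambda_i^G$ and $\mathcal D_i^G$.*

Replicates within one sequence need not be independent. The derivative of $\Lambda_i^H$ is continuous and strictly increasing, so it maps $\mathcal D_i^H$ onto an open interval $\mathcal F_i^H$. Define $\mathcal F_i^G$ likewise.

**Assumption 3.** *(1) $[h_1,h_i]\subset\mathcal F_1^H\cap\mathcal F_i^H$ whenever $h_i>h_1$, and (2) $\gamma\in\mathcal F_i^G$ for all $i$.*

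These assumptions follow from those of Hunter and Pasupathy (2010), who also require steepness and infinite differentiability. Define
$$I_i(x)=\sup_\theta\{\theta x-\Lambda_i^H(\theta)\},\qquad J_i(y)=\sup_\theta\{\theta y-\Lambda_i^G(\theta)\}.$$

We use three consequences of convexity, each of which also holds for the constraint outputs. First, Jensen's inequality gives $\Lambda_i^H(\theta)\ge\theta h_i$ with equality at $0$, so $(\Lambda_i^H)'(0)=h_i$. Second,
$$\frac1n\log E\,e^{n\theta\hat H_i}\to\alpha_i\Lambda_i^H(\theta/\alpha_i)\qquad\text{for }\theta/\alpha_i\in\mathcal D_i^H. \tag{1}$$
Rounding the sample size does not affect (1), because the convex functions in Assumption 2 converge locally uniformly on $\mathcal D_i^H$. Third, an interior point maximizes a differentiable concave function exactly when it is stationary. Hence, for $\theta\in\mathcal D_i^H$,
$$I_i(x)\ge\theta x-\Lambda_i^H(\theta),\quad\text{with equality if and only if }x=(\Lambda_i^H)'(\theta). \tag{2}$$

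## 3 RATE FUNCTION OF PROBABILITY OF FALSE SELECTION

The event $FS$ is the union of
$$E_1=\{\hat G_1<\gamma\}\qquad\text{and}\qquad E_i=\{\hat G_i\ge\gamma\}\cap\{\hat H_1\ge\hat H_i\},\quad i\ne1.$$
Each comparison here concerns the sign of one real random variable. The following lemma handles all of them, whether the comparison is rare or typical.

**Lemma 1.** *Let $Z_n$ be real random variables and put $M_n(\theta)=E\,e^{n\theta Z_n}$. Suppose that $L(\theta)=\lim_n n^{-1}\log M_n(\theta)$ exists and is finite, differentiable, and strictly convex near a point $t$. Suppose also that either $t>0$ and $L'(t)=0$, or $t=0$ and $L'(0)\ge0$. Then $\{Z_n>0\}$ and $\{Z_n\ge0\}$ both have rate $-L(t)$. In the second case this rate is zero.*

*Proof.* Markov's inequality gives $P\{Z_n\ge0\}\le M_n(t)$, which is the upper bound.

For the lower bound, take $b>a>t$ with $b$ close to $t$. On $\{Z_n\le0\}$ we have $e^{naZ_n}\le e^{ntZ_n}$. Applying Hölder's inequality on $\{Z_n>0\}$ therefore gives
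$$M_n(a)\le M_n(t)+M_n(b)^{a/b}\,P\{Z_n>0\}^{1-a/b}. \tag{3}$$
Strict convexity and $L'(t)\ge0$ imply $L(a)>L(t)$, so $M_n(t)\le M_n(a)/2$ for large $n$. Subtracting this term in (3) and taking logarithms,
$$\liminf_{n\to\infty}\frac1n\log P\{Z_n>0\}\ \ge\ \frac{bL(a)-aL(b)}{b-a}\ =\ L(a)-a\,\frac{L(b)-L(a)}{b-a}.$$
Let $a\downarrow t$ and then $b\downarrow t$. The right side tends to $L(t)-tL'(t)=L(t)$. ∎

It remains to find $t$ for each comparison.

**Lemma 2.** *Under Assumptions 1–3, the following hold for every allocation and every $i\neq1$.*

*(a) The event $\{\hat G_i\ge\gamma\}$ has rate $\alpha_iJ_i(\gamma)$ if $g_i<\gamma$, and rate zero otherwise. The event $\{\hat G_1<\gamma\}$ has rate $\alpha_1J_1(\gamma)$.*

*(b) The event $\{\hat H_1\ge\hat H_i\}$ has rate $\inf_x(\alpha_1I_1(x)+\alpha_iI_i(x))$ if $h_i>h_1$, and rate zero otherwise.*

*Proof.* (a) For any system $i$, take $Z_n=\hat G_i-\gamma$. By (1),
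$$L(\theta)=\alpha_i\Lambda_i^G(\theta/\alpha_i)-\theta\gamma,\qquad L'(0)=g_i-\gamma.$$
By Assumption 3(2), $L'$ has a zero $t$. It has the sign of $\gamma-g_i$, and $-L(t)=\alpha_iJ_i(\gamma)$ by (2). For $i\ne1$, apply Lemma 1 at $t$ if $g_i<\gamma$, and at $0$ otherwise. For system 1, apply it to $-Z_n$ at $-t$.

(b) Take $Z_n=\hat H_1-\hat H_i$. By independence and (1),
$$L(\theta)=\alpha_1\Lambda_1^H(\theta/\alpha_1)+\alpha_i\Lambda_i^H(-\theta/\alpha_i),\qquad L'(0)=h_1-h_i.$$
If $h_i\le h_1$, apply Lemma 1 at $0$. Otherwise, let $\tau_k$ be the inverse of $(\Lambda_k^H)'$. It is continuous and strictly increasing, and it vanishes at $h_k$. By Assumption 3(1), the function $\alpha_1\tau_1+\alpha_i\tau_i$ is defined on $[h_1,h_i]$. It is negative at $h_1$ and positive at $h_i$, so there is a unique $x_i\in(h_1,h_i)$ with
$$\alpha_1\tau_1(x_i)+\alpha_i\tau_i(x_i)=0. \tag{4}$$
Put $t=\alpha_1\tau_1(x_i)=-\alpha_i\tau_i(x_i)>0$. Then $L'(t)=x_i-x_i=0$, so Lemma 1 gives the rate $-L(t)$. Finally, (2) shows that for every $x$,
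$$\alpha_1I_1(x)+\alpha_iI_i(x)\ \ge\ \big[tx-\alpha_1\Lambda_1^H(t/\alpha_1)\big]+\big[-tx-\alpha_i\Lambda_i^H(-t/\alpha_i)\big]\ =\ -L(t),$$
with equality at $x=x_i$. ∎

The rate theorem follows at once.

**Theorem 1** (Hunter and Pasupathy 2010). *Under Assumptions 1–3, for every allocation $\alpha$,*
$$\lim_{n\to\infty}\frac1n\log P\{FS\}=-\min_{1\le i\le r}R_i(\alpha),$$
*where*
$$R_i(\alpha)=\begin{cases}\alpha_iJ_i(\gamma), & i\in\{1\}\cup\mathcal S_b,\\ \inf_x\big(\alpha_1I_1(x)+\alpha_iI_i(x)\big), & i\in\Gamma,\\ \inf_x\big(\alpha_1I_1(x)+\alpha_iI_i(x)\big)+\alpha_iJ_i(\gamma), & i\in\mathcal S_w.\end{cases}$$

*Proof.* For $i\ne1$, the two events that define $E_i$ are independent, so their rates add. By Lemma 2, every $E_i$ therefore has rate $R_i(\alpha)$. The result follows from $\max_iP(E_i)\le P\{FS\}\le r\max_iP(E_i)$. ∎

## 4 OPTIMAL ALLOCATION STRATEGY

Call an allocation *optimal* if it maximizes $R=\min_iR_i$. We first characterize optimal allocations, and then consider the case in which $\alpha_1$ is prescribed.

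### 4.1 General Optimality Conditions

The formulas for $R_i$ and $x_i$ make sense for every positive vector $\alpha$, and $R$ is homogeneous of degree one. For $i\ne1$, define
$$\big(u_i(\alpha),v_i(\alpha)\big)=\begin{cases}\big(0,\ J_i(\gamma)\big), & i\in\mathcal S_b,\\ \big(I_1(x_i),\ I_i(x_i)\big), & i\in\Gamma,\\ \big(I_1(x_i),\ I_i(x_i)+J_i(\gamma)\big), & i\in\mathcal S_w.\end{cases}$$
Taking $\theta=0$ in (2) shows that $v_i>0$ and $J_1(\gamma)>0$. The root $x_i$ is continuous in $\alpha$, because the left side of (4) is continuous in $\alpha$ and strictly increasing in $x_i$. Each $I_k$ is finite and convex on $\mathcal F_k^H$, hence continuous there. Thus $u_i$ and $v_i$ are continuous.

Evaluating the infimum in $R_i(\beta)$, where there is one, at $x_i(\alpha)$ gives
$$R_i(\beta)\le\beta_1u_i(\alpha)+\beta_iv_i(\alpha),\quad\text{with equality at }\beta=\alpha. \tag{5}$$
In particular, $R_i$ is continuous. Exchanging the roles of $\alpha$ and $\beta$ in (5) yields
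$$R_i(\beta)-R_i(\alpha)\ge(\beta_1-\alpha_1)u_i(\beta)+(\beta_i-\alpha_i)v_i(\beta). \tag{6}$$
These two inequalities take the place of the Karush-Kuhn-Tucker theorem.

**Theorem 2.** *Under Assumptions 1–3, an allocation $\alpha$ is optimal if and only if*
$$R_2(\alpha)=\dots=R_r(\alpha)\le R_1(\alpha) \tag{7}$$
*and*
$$S:=\sum_{i\in\Gamma}\frac{I_1(x_i)}{I_i(x_i)}+\sum_{i\in\mathcal S_w}\frac{I_1(x_i)}{I_i(x_i)+J_i(\gamma)}\le1,\quad\text{with equality if }R_1(\alpha)>R(\alpha). \tag{8}$$

*Proof.* Write $z=R(\alpha)>0$, and note that $S=\sum_{i\ne1}u_i(\alpha)/v_i(\alpha)$.

Suppose that $\alpha$ is optimal. By homogeneity,
$$R(\beta)\le z\sum_j\beta_j\quad\text{for every positive vector }\beta. \tag{9}$$
If $R_i(\alpha)>z$ for some $i\ne1$, then slightly lowering $\alpha_i$ leaves $R$ equal to $z$, contrary to (9). This proves (7).

Next take $\beta_1=\alpha_1+\varepsilon$ and $\beta_i=\alpha_i-\varepsilon u_i(\alpha)/v_i(\alpha)$ for $i\ne1$. By (6) and continuity, $R_i(\beta)\ge z+o(\varepsilon)$ for $i\ne1$. Also, $R_1(\beta)\ge z$ for $\varepsilon>0$, and for small negative $\varepsilon$ as well if $R_1(\alpha)>z$. For these $\varepsilon$, (9) gives
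$$z+o(\varepsilon)\le z+z\varepsilon(1-S).$$
Letting $\varepsilon\to0$ from each permitted side proves (8).

Conversely, suppose that (7) and (8) hold. Define nonnegative weights $w_1=(1-S)/J_1(\gamma)$ and $w_i=1/v_i(\alpha)$ for $i\ne1$. For every allocation $\beta$, (5) gives
$$R(\beta)\sum_iw_i\ \le\ \sum_iw_iR_i(\beta)\ \le\ (1-S)\beta_1+S\beta_1+\sum_{i\ne1}\beta_i\ =\ 1.$$
By (5), (7), and (8), equality holds throughout at $\beta=\alpha$. Hence $\alpha$ is optimal. ∎

Theorem 2 of Hunter and Pasupathy (2010) asserts the equalities in (7), together with $S=1$ in all cases. The second assertion can fail when $R_1(\alpha)=R(\alpha)$, as the next example shows. The correction is not new: Hunter and Pasupathy (2013) treat this case through the Karush-Kuhn-Tucker conditions.

**Example 1.** *Normal.* Take $r=2$ and independent normal replicates of unit variance, with $h_1=0$, $h_2=2$, $g_1=g_2=1$, and $\gamma=0$. Then $I_1(x)=x^2/2$, $I_2(x)=(x-2)^2/2$, $J_1(\gamma)=1/2$, and $x_2=2\alpha_2$. Therefore
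$$R(\alpha)=\min\big(\alpha_1/2,\ 2\alpha_1(1-\alpha_1)\big),\qquad S=(\alpha_2/\alpha_1)^2.$$
The rate increases up to $\alpha_1=3/4$ and decreases afterward. At the unique optimal allocation, $S=1/9$.

### 4.2 Optimality Conditions for a Specified $\alpha_1$

When the share of system 1 is fixed, the rates of its competitors must still agree, provided that its own feasibility does not limit the rate.

**Corollary 1.** *Under Assumptions 1–3, suppose that $\alpha$ maximizes $R$ among allocations with a given first coordinate, and that $R_1(\alpha)>R(\alpha)$. Then $R_2(\alpha)=\dots=R_r(\alpha)$.*

*Proof.* Otherwise $r\ge3$ and $R_j(\alpha)>R(\alpha)$ for some $j\ne1$. Remove a small amount from $\alpha_j$ and divide it equally among the other competitors. Both $R_1$ and $R_j$ stay above $R(\alpha)$, and every other $R_i$ strictly increases by (6). This contradicts maximality. ∎

The 2010 statement omits the condition $R_1(\alpha)>R(\alpha)$, but some such condition is needed. If $R_1(\alpha)$ is strictly the smallest rate, then every nearby allocation with the same $\alpha_1$ is also a maximizer, whether or not its other rates agree.

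## 5 CONCLUDING REMARKS

Under Assumptions 1–3, the rate of false selection is determined by the signs of finitely many scalar differences. Markov's inequality bounds each sign probability from above, and inequality (3) shows that the bound has the correct exponent. The boundary cases $g_i=\gamma$ and $h_i=h_1$ are covered by Lemma 1 with $t=0$.

The proof of Theorem 1 also applies to several constraints, provided that all output sequences are mutually independent, each constraint satisfies Assumptions 2 and 3(2), and system 1 satisfies each constraint strictly. Every constraint then adds one event to the union for system 1 and one independent factor to each other $E_i$. Thus $J_1(\gamma)$ becomes a minimum over the constraints, and $J_i(\gamma)$ becomes a sum over the constraints that system $i$ violates. Dependence between objective and constraint, as in Pasupathy et al. (2014), prevents this factorization and is not covered here.

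## REFERENCES

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23 (4): 493–507.

Dembo, A., and O. Zeitouni. 1998. *Large deviations techniques and applications*. 2nd ed. New York: Springer.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Hunter, S. R., and R. Pasupathy. 2010. Large-deviation sampling laws for constrained simulation optimization on finite sets. In *Proceedings of the 2010 Winter Simulation Conference*.

Hunter, S. R., and R. Pasupathy. 2013. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing* 25 (3): 527–542, with online supplement.

Jaiswal, P., H. Honnappa, and R. Pasupathy. 2018. Optimal allocations for sample average approximation. arXiv:1811.07186.

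Janson, S., and L. Warnke. 2016. The lower tail: Poisson approximation revisited. *Random Structures & Algorithms* 48 (2): 219–246. arXiv:1406.1248.

Li, Z., and Y. Wan. 2026. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Pasupathy, R., S. R. Hunter, N. A. Pujowidianto, L. H. Lee, and C.-H. Chen. 2014. Stochastically constrained ranking and selection via SCORE. *ACM Transactions on Modeling and Computer Simulation* 25 (1): Article 1.

Plachky, D., and J. Steinebach. 1975. A theorem about probabilities of large deviations with an application to queuing theory. *Periodica Mathematica Hungarica* 6 (4): 343–345.

Pujowidianto, N. A., S. R. Hunter, R. Pasupathy, L. H. Lee, and C.-H. Chen. 2012. Closed-form sampling laws for stochastically constrained simulation optimization on large finite sets. In *Proceedings of the 2012 Winter Simulation Conference*.

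Zhang, A. R., and Y. Zhou. 2020. On the non-asymptotic and sharp lower tail bounds of random variables. arXiv:1810.09006.
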